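# Edge Effects Limit the Power of Random Shift Tests on Spline Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Random shift tests assess a covariate in spatial regression by comparing its covariance with the residuals against the covariances obtained after shifting it. Wi et al. (2026) proved asymptotic exactness at bounded sampling density and applied the tests to residuals from spatial splines. We show that this procedure can break down when the sampling is dense. We consider $n$ sites in a square of side $\lambda$, a nugget, and independent Gaussian fields with Matérn-type spectra, of smoothness $\nu$ for the covariate and $\mu$ for the error. The residuals come from a thin plate spline of order at least $\mu+1$, whose bandwidth tends to zero more slowly than the site spacing. Both the torus and the variance correction put a jump into the shifted covariate, and we prove a lower bound on the noise that this adds to every replicate. For $1/2<\nu<\mu+1$ and the usual bandwidth, the size of the two-sided covariance test tends to zero once $n\gg\lambda^{2+(2\mu+2)/(2\nu-1)}$. In a fixed window, put $\nu_0=\min\{3/2,\ \mu/2+3/4\}$. For $1/2<\nu<\nu_0$, the smallest detectable effect exceeds the optimal one by a factor of exact order $n^{(2\nu-1)/(4\mu+4)}$. For $\nu>\nu_0$, the power against every fixed effect tends to zero, even if the bandwidth is chosen from a geometric grid after seeing the data. A minus-corrected test is valid in finite samples and attains the optimal rate for all $\nu<\mu+1$.

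## 1 Introduction

Testing a covariate in spatial regression is difficult because both the response and the covariate are autocorrelated. Random shift tests avoid modeling this dependence by translating one field against the other. Translation moves part of the field out of the window, so a correction is needed. The torus correction wraps the field around (Lotwick and Silverman, 1982). The minus correction uses only a central part of the window. The variance correction uses the overlap of the two windows and rescales the statistic (Mrkvička et al., 2021). In the simulations of the last paper, the minus correction was usually the least powerful.

Wi et al. (2026) carried the torus and variance corrections over to regression, following the treatment of point patterns by Dvořák and Mrkvička (2024). They shift the covariate against the residuals of a fitted model, and two of their three nonparametric models contain a thin plate spline of location. They prove that the variance-corrected sample covariances are asymptotically exchangeable when the residual field is stationary and mixing and the number of sites per unit area has a finite limit. They study power by simulation. It is natural to ask how far these conclusions extend to denser sampling, where a spatial spline is most useful.

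We show that there is a sharp limit. Spline residuals are nearly orthogonal to smooth functions, so their covariance with a smooth covariate is very small. After either correction, the shifted covariate has a jump along a line, and the residuals are much less orthogonal to that jump. The replicates can then be of larger order than the observed statistic, even under the alternative.

For Gaussian fields with Matérn-type spectra, we determine when this happens. In a fixed window, with a vanishing bandwidth, the loss of power begins at covariate smoothness $1/2$. Above smoothness $3/2$, and earlier if the errors are rough, the two-sided test has vanishing power against every fixed effect. We also give a version of the minus correction that is rate optimal. In this regime the usual ranking of the corrections is therefore reversed.

The known defect of the torus correction is liberality (Mrkvička et al., 2021). The effect studied here has the opposite sign, and the variance correction shares it. Its mechanism is related to edge bias and leakage in spatial periodograms (Guyon, 1982; Dahlhaus and Künsch, 1987; Stein, 1995). Datta and Stein (2025) characterized when a slope between Gaussian fields can be estimated in a fixed window. For independent Matérn fields in the plane their threshold is $\nu=\mu+1$, and our benchmark rate is a quantitative form of it. Harris (2020) gave finite-sample size bounds for shift tests on time series. We know of no earlier detection rates for the torus or variance correction applied to smoothed residuals.

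Section 2 recalls the model and the corrections, and Section 3 specifies the tests. Section 4 states the lower bound and the matching upper bounds. Section 5 gives examples, and Section 6 discusses the scope of the results. All proofs are in the supplementary material that follows.

## 2 Background

### 2.1 Spline Residuals for Spatial Regression

Let $\mathcal W=[0,\lambda]^2$, where $\lambda=\lambda_n\ge1$ may be fixed or may grow. The sites are $s_1,\dots,s_n\in\mathcal W$, and $N=n/\lambda^2$ is the sampling density. We observe a covariate $x$ throughout $\mathcal W$ and the responses

$$y(s_i)=\beta x(s_i)+\psi(s_i)+\epsilon_i ,$$

where $\psi$ is a spatial error and $\epsilon_i$ is a nugget. The coefficient $\beta=\beta_n$ may depend on $n$, and the null hypothesis is $\beta=0$.

We identify a function with its values at the sites when convenient, and write

$$\langle h,h'\rangle=\frac1N\sum_{i=1}^n h(s_i)h'(s_i),\qquad \|h\|^2=\langle h,h\rangle,\qquad J(g)=\int_{\mathbb R^2}|\nabla^mg|^2 .$$

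The thin plate spline $g_h$ of order $m\ge2$ and bandwidth $b$ minimizes $\|h-g\|^2+b^{2m}J(g)$ (Wahba, 1990). Let $Ah=h-g_h$ be its residual vector. The matrix $A$ is symmetric, satisfies $0\preceq A\preceq I$, and annihilates constants. The normal equations give

$$\mathcal E(h):=\langle Ah,h\rangle=\|Ah\|^2+b^{2m}J(g_h)=\min_g\{\|h-g\|^2+b^{2m}J(g)\}.\tag{1}$$

As in Wi et al. (2026), the covariate of interest is left out of the fit, so the residuals are $e=Ay$.

### 2.2 Random Shift Corrections

Let $v$ be a shift vector with $|v|_\infty\le\lambda/2$. Each correction is a linear operation $S_v$ on the covariate.

#### 2.2.1 Torus Correction

Here $S_vf(s)=f([s-v])$, where $[\cdot]$ reduces both coordinates modulo $\lambda$. All $n_v=n$ sites are used.

#### 2.2.2 Variance Correction

Only the $n_v$ sites in $\mathcal W_v=\mathcal W\cap(\mathcal W+v)$ are used. Let $\bar f_v$ be the mean of $f(s_i-v)$ over these sites. Then

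$$S_vf(s)=1_{\mathcal W_v}(s)\{f(s-v)-\bar f_v\}.$$

## 3 Methods

### 3.1 Test Statistics

Given shifts $v_1,\dots,v_K$, put $n_0=n$, $n_k=n_{v_k}$, and

$$U_0=\langle e,x\rangle,\qquad U_k=\langle e,S_{v_k}x\rangle .$$

For either correction, $\widehat C_k=NU_k/(n_k-1)$ is the sample covariance. The standardized statistic is $T_k=\sqrt{n_k}\,\widehat C_k$. We consider the two-sided $p$-value and the rank

$$p=\frac{1+\#\{k\ge1:|T_k|\ge|T_0|\}}{K+1},\qquad R=1+\#\{k\ge1:T_k<T_0\}.$$

The two-sided test rejects when $p\le\alpha$. The one-sided $p$-value of Wi et al. (2026) is $R/(K+1)$. Their algorithm for the variance correction also subtracts the mean of $\widehat C_0,\dots,\widehat C_K$ before scaling. We write $R^c$ for the rank computed in that way.

### 3.2 A Minus-Corrected Test

For comparison we use the following test. It combines the minus correction with the device of Besag and Clifford (1989), in which one steps back at random before generating the replicates.

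**Algorithm 1.** *Random shift test on the core of the window.*

1. Fit the spline using only the sites in $[\lambda/4,3\lambda/4]^2$, and compute the residuals at these sites.
2. Draw $\xi_0,\dots,\xi_K$ independently and uniformly from $[0,\lambda/4]^2$, and set $v_k=\xi_k-\xi_0$.
3. For $k=0,\dots,K$, let $T_k$ be the sample covariance of these residuals and $x(\cdot-v_k)$.
4. Compute the two-sided $p$-value $p$.

## 4 Theoretical Results

### 4.1 A Lower Bound for the Replicates

We use the following assumptions.

**Assumption 1.** The fields $x$ and $\psi$ and the variables $\epsilon_i$ are independent, centered and Gaussian. The $\epsilon_i$ have a fixed variance $\tau^2>0$. The fields $x$ and $\psi$ are stationary. For some $\nu,\mu>0$, their spectral densities are bounded above and below by constant multiples of $(1+|\omega|^2)^{-\nu-1}$ and $(1+|\omega|^2)^{-\mu-1}$, respectively.

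**Assumption 2.** The sites are nonrandom. For some $\delta=\delta_n$ and fixed $c,C>0$, every closed axis-parallel square of side $\delta$ in $\mathcal W$ contains between $cN\delta^2$ and $CN\delta^2$ sites.

**Assumption 3.** The order $m\ge\mu+1$ is fixed, $b\to0$, and $\delta/b\to0$.

**Assumption 4.** The number $K$ is fixed. The shifts are independent of each other and of the data, with a common density on $[-\lambda/2,\lambda/2]^2$ bounded by $C\lambda^{-2}$.

Assumption 1 covers Matérn covariances and the compactly supported covariances of Wendland (1998). Suppose that the sites are drawn from a rescaled positive continuous density, as in Wi et al. (2026). By Chernoff's bound, Assumption 2 then holds with probability tending to one for $\delta=C(\log n/N)^{1/2}$, and our results apply conditionally on the sites.

Put $a=b^\nu$ if $\nu<m$, and $a=b^m\log(1/b)$ otherwise. Define

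$$\sigma=N^{-1/2}+b^{\mu+1}+|\beta|b^{\nu+1},\qquad \rho=\sigma\sqrt{\lambda b},\qquad \Lambda=\frac{\sigma\lambda a+|\beta|\lambda^2a^2}{\rho}.$$

The scale $\rho$ measures the noise collected in a strip of length $\lambda$ and width $b$ around the jump. The two terms in the numerator of $\Lambda$ bound the noise and the signal in the observed statistic.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m\ge\mu+1$. There are constants $c_0,c,C>0$, not depending on $n,\lambda,b,\beta$ or $K$, with the following property. Suppose that $b\le c_0$, $\delta\le c_0b$, and the shifts are nonrandom with $b\le|v_k|_\infty\le\lambda/2$. Then, for either correction and every $k\ge1$,*

$$\operatorname{Var}(U_k)\ge c\rho^2,\qquad \mathbb E|U_0|\le C\Lambda\rho,\qquad \mathbb P(|T_k|\le|T_0|)\le C\Lambda^{1/3}.$$

*Consequently, $\mathbb E(1-p)\le C\Lambda^{1/3}$.*

If $\Lambda\to0$, the $p$-value tends to one and the rejection probability tends to zero. Neither the number of shifts nor their placement in the stated range can prevent this. The next theorem treats the ranks.

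**Theorem 2.** *Let Assumptions 1–4 hold, with $\Lambda\to0$ and $|\beta|b^m=o(\sigma)$. For either correction:*

*(a) The rank satisfies $R\overset d\to1+\operatorname{Binomial}(K,1/2)$. This remains true if a fixed number of nonrandom nuisance covariates enter both the model and the fit linearly.*

*(b) The centered rank satisfies $\limsup_n\mathbb E|R^c/(K+1)-1/2|\le CK^{-1/6}$, where $C$ does not depend on $K$.*

The condition $|\beta|b^m=o(\sigma)$ holds if $\beta\to0$, if $\beta$ is bounded and $m>\mu+1$, or if $m>\nu+1$. Exchangeable statistics without ties would give a uniform rank. Under the binomial limit with $K=499$, Hoeffding's inequality shows that the equal-tailed 5% test rejects with limiting probability below $10^{-97}$.

### 4.2 Sharpness and the Optimal Rate

Define

$$b_*=N^{-1/(2\mu+2)},\qquad \beta_*=\lambda^{-1}b_*^{\mu+1-\nu},\qquad \kappa=(\lambda b_*^{2\nu-1})^{-1/2}.$$

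The bandwidth $b_*$ gives the usual balance between the spatial error and the nugget.

**Theorem 3.** *Let Assumptions 1–4 hold, with $\nu<\mu+1$, $b\asymp b_*$ and $\beta$ bounded. If*

$$(1+\kappa)\left(\frac{\beta_*}{|\beta|}+\frac{b_*}{\lambda}\right)\to0,$$

*then, for either correction, $T_k/T_0\to0$ in probability for every $k\ge1$. Hence $\mathbb P\{p=1/(K+1)\}\to1$.*

In this setting,

$$\Lambda\asymp\frac1\kappa+\frac1{\kappa(\beta_*/|\beta|+b_*/\lambda)}.\tag{2}$$

When $\kappa\to\infty$, the condition of Theorem 3 is therefore $\Lambda\to\infty$, and Theorems 1 and 3 locate the detection boundary exactly. The next theorem shows that this boundary is due to the corrections.

**Theorem 4.** *Let Assumptions 1–3 hold, with $\nu<\mu+1$, $b\asymp b_*$, $\beta$ bounded and $K$ fixed.*

*(a) If $\beta=o(\beta_*)$, the total variation distance between the laws of the data under $\beta$ and under $0$ tends to zero.*

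*(b) Algorithm 1 satisfies $\mathbb P(p\le\alpha)\le\alpha$ under the null for every $n$. If $|\beta|/\beta_*\to\infty$, it satisfies $\mathbb P\{p=1/(K+1)\}\to1$.*

### 4.3 Limits on Density and Smoothness

We say that a test *detects* $\beta$ if $\mathbb P\{p=1/(K+1)\}\to1$.

**Corollary 1.** *Let Assumptions 1–4 hold, with $\nu<\mu+1$, $b\asymp b_*$ and $\beta$ bounded. For either correction:*

*(a) If $\kappa$ is bounded, the test detects every $\beta$ with $|\beta|/\beta_*\to\infty$.*

*(b) If $\kappa\to\infty$, then $p\to1$ in probability whenever $\beta=o(\kappa\beta_*)$, including $\beta=0$. If also $\nu<3/2$, the test detects every $\beta$ with $|\beta|/(\kappa\beta_*)\to\infty$.*

*Case (b) occurs exactly when $\nu>1/2$ and $n/\lambda^{2+(2\mu+2)/(2\nu-1)}\to\infty$.*

The conclusion $p\to1$ also holds for fixed nonzero shifts. It therefore applies to growing windows with compactly supported covariances and well-separated shifts, as assumed by Wi et al. (2026). It does not contradict their theorem, which requires $n/\lambda^2$ to converge. It shows that, for spline residuals, asymptotic exchangeability cannot extend beyond the stated density.

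In a fixed window, selecting the bandwidth from the data does not help.

**Corollary 2.** *Let $\lambda=1$ and $m\ge\mu+1$, and let Assumptions 1, 2 and 4 hold. Fix $q\in(0,1)$, and let $\bar b_n\to0$ and $\delta/\underline b_n\to0$. Choose the bandwidth from $\{q^j:j\in\mathbb Z\}\cap[\underline b_n,\bar b_n]$ by any rule, which may use the data and the shifts. For either correction, $p\to1$ in probability in each of the following cases:*

*(a) $1/2<\nu<\mu/2+3/4$ and $\beta=o\big(n^{-(\mu+3/2-2\nu)/(2\mu+2)}\big)$;*

*(b) $\nu>\mu/2+3/4$ and $\beta$ is bounded;*

*(c) $3/2<\nu<2m-3/2$ and $\beta_n$ is arbitrary.*

The rate in (a) equals $\kappa\beta_*$, with $\kappa=n^{(2\nu-1)/(4\mu+4)}$. Corollary 1 shows that it is attained when $\nu<3/2$. Cases (b) and (c) together cover every bounded $\beta$ for all $\nu>\nu_0=\min\{3/2,\ \mu/2+3/4\}$. In case (c) even an unbounded effect is missed, because the signal inflates the replicates more than it inflates the observed statistic.

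A bandwidth that does not shrink cannot recover small effects either.

**Proposition 1.** *Let $\lambda=1$, and let Assumptions 1, 2 and 4 hold with $\delta\to0$. Suppose that $b$ is nonrandom and bounded away from zero, and that $\beta\to0$. Then, for either correction, the laws of $(p,R)$ under $\beta$ and under $0$ differ by $o(1)$ in total variation.*

## 5 Examples

Table 1 evaluates the results in a fixed window. The first row corresponds to exponential covariances for both fields, where there is no loss in rate. In the second row, the torus and variance corrections need the square of the sample size that Algorithm 1 needs. In the last two rows their power tends to zero, while Algorithm 1 detects effects that shrink polynomially.

**Table 1.** Order of the smallest detectable effect for $\lambda=1$ and a vanishing bandwidth.

| $m$ | $\mu$ | $\nu$ | Optimal, attained by Algorithm 1 | Torus or variance correction |
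|---|---|---|---|---|
| 2 | 1/2 | 1/2 | $n^{-1/3}$ | $n^{-1/3}$ |
| 2 | 1 | 1 | $n^{-1/4}$ | $n^{-1/8}$ |
| 2 | 1/2 | 5/4 | $n^{-1/12}$ | no bounded effect is detected |
| 4 | 2 | 2 | $n^{-1/6}$ | no effect of any size is detected |

## 6 Discussion

We have found the sampling density and covariate smoothness at which the torus and variance corrections fail on spline residuals. The variance correction treats the variance of the residual sum as proportional to the area of the overlap. Beyond the threshold, that variance is governed by the length of its edge. For smooth covariates on dense designs, this favors fitting on a core of the window and shifting without creating an edge.

The results concern the sample covariance, a square window, Gaussian fields and the full thin plate spline. They do not cover distance covariance, low-rank spline approximations, fits without a spatial term, or fixed effects at $\nu=\nu_0$. We make no claim about the level of the two corrections when $\kappa$ is bounded. The constants are not explicit and we report no simulations, so we also do not claim that the loss is visible at the sample sizes used by Wi et al. (2026). It would be useful to know whether tapering the overlap restores the optimal rate while keeping more of the data than Algorithm 1.

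## Supplementary Material

## A Proofs of the Main Theoretical Results

### A.1 Preliminaries

The constants $c,C>0$ may change from line to line. They depend only on $m$ and the constants in the assumptions. Except in the proof of Proposition 1, both $b$ and $\delta/b$ are sufficiently small. We write $\|f\|_{(r)}$ for the norm of $H^r(\mathbb R^2)$. For a function or stationary field $z$, we write $z_b$ for its part at frequencies $|\omega|\le1/b$.

By Assumption 2, an axis-parallel rectangle $B$ with sides at least $\delta$ satisfies $\|1_B\|^2\le C|B|$. If $B\subset\mathcal W$, it also satisfies $\|1_B\|^2\ge c|B|$. In particular $n_k\asymp n$, so

$$T_k=w_kU_k\quad\text{with}\quad w_k\asymp w_0 .$$

We use three standard facts.

First, every $g\in H^m(\mathcal W)$ has an extension to the plane with $J(g)\le C\int_{\mathcal W}|\nabla^mg|^2$. On the unit square this follows from the Sobolev extension theorem after subtracting a polynomial of degree below $m$. The inequality is invariant under scaling. By (1),

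$$\mathcal E(h)\le C\Big(\|h-g\|^2+b^{2m}\int_{\mathcal W}|\nabla^mg|^2\Big),\qquad g\in H^m(\mathcal W).\tag{3}$$

Second, the reproducing kernel spaces of $x$ and $\psi$ are $H^{\nu+1}$ and $H^{\mu+1}$, with equivalent norms. For $f$ in the appropriate space and $z\in\{x,\psi,\epsilon\}$, there is thus a variable $I_z(f)$ in the closed linear span of $z$ with $\mathbb E\{I_z(f)z(s)\}=f(s)$. For $\epsilon$, it is $\tau^{-2}\sum_if(s_i)\epsilon_i$. These variables are linear in $f$, and

$$\operatorname{Var}I_x(f)\le C\|f\|_{(\nu+1)}^2,\quad \operatorname{Var}I_\psi(f)\le C\|f\|_{(\mu+1)}^2,\quad \operatorname{Var}I_\epsilon(f)\le CN\|f\|^2.\tag{4}$$

Third, let $P$ be a nonzero polynomial of degree at most two in finitely many jointly Gaussian variables. The inequality of Carbery and Wright (2001) gives, with an absolute constant,

$$\mathbb P\{|P|\le\eta(\mathbb EP^2)^{1/2}\}\le C\eta^{1/2},\qquad\eta>0.\tag{5}$$

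**Lemma 1.** *Let $1<r\le m$, and let $z$ be a centered stationary field with spectral density at most $B^2(1+|\omega|^2)^{-r}$. For every nonrandom $h$,*

$$\operatorname{Var}\langle Az,h\rangle\le CB^2b^{2r}\mathcal E(h),\qquad \operatorname{Var}\langle A\epsilon,h\rangle\le\tau^2N^{-1}\mathcal E(h).$$

*Proof.* Let $f\in H^r$. Clearly $b^{2m}J(f_b)\le Cb^{2r}\|f\|_{(r)}^2$. Tile the plane by squares $Q$ of side $b$. Summing the rescaled Sobolev embedding over these squares gives

$$\|f-f_b\|^2\le Cb^2\sum_Q\sup_Q|f-f_b|^2\le C\int_{|\omega|>1/b}(1+b^2|\omega|^2)^r|\hat f(\omega)|^2d\omega\le Cb^{2r}\|f\|_{(r)}^2 .$$

Thus $\mathcal E(f)\le Cb^{2r}\|f\|_{(r)}^2$. By duality and the Cauchy–Schwarz inequality for $A$,

$$\operatorname{Var}\langle z,Ah\rangle\le CB^2\sup_{\|f\|_{(r)}\le1}\langle f,Ah\rangle^2\le CB^2b^{2r}\mathcal E(h).$$

The second variance equals $\tau^2N^{-1}\|Ah\|^2$, and (1) applies. ∎

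Lemma 1, with $r=\mu+1$ for $\psi$ and $r=\min(\nu+1,m)$ for $x$, gives

$$\operatorname{Var}\langle e,h\rangle\le C\sigma^2\mathcal E(h)\qquad\text{whenever }|\beta|b^m=O(\sigma).\tag{6}$$

Define also $S_v^0f=(f1_{\mathcal W})(\cdot-v)$ for $v\in\mathbb R^2$. All jumps created by $S_v$ or $S_v^0$ lie on the lines $s^{(j)}\in v^{(j)}+\lambda\mathbb Z$, $j=1,2$. Let $\Sigma_v$ be the part of $\mathcal W$ within distance $2b$ of these lines. Both $|\Sigma_v|$ and $\|1_{\Sigma_v}\|^2$ are at most $C\lambda b$.

Choose a smooth function $\zeta_v$ with values in $[0,1]$ that vanishes within distance $b$ of the lines, equals one beyond distance $2b$, and satisfies $|\nabla^j\zeta_v|\le Cb^{-j}$ for $j\le m$. Taking $g=\zeta_v1_{\mathcal W_v}$ in (3) shows that $\mathcal E(1_{\mathcal W_v})\le C\lambda b$.

**Lemma 2.** *Let $z$ be a centered stationary Gaussian field with variance $\gamma^2$ and spectral density at most that of $x$. Let $S$ be $S_v^0$ or either version of $S_v$, and put $g=\zeta_vSz_b$. For $s\in\mathcal W$,*

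$$\mathbb E|Sz(s)-g(s)|^2+b^{2m}\mathbb E|\nabla^mg(s)|^2\le C\{\gamma1_{\Sigma_v}(s)+a\}^2.\tag{7}$$

*Moreover, $\mathbb E\,\mathcal E(Sz)\le C(\gamma^2\lambda b+\lambda^2a^2)$ and $\mathbb E\,\mathcal E(z)\le C\lambda^2a^2$.*

*Proof.* Integrating the spectral density shows that $z-z_b$ and $b^m\nabla^mz_b$ have root mean square at most $Ca$. Each $b^j\nabla^jz_b$ has root mean square at most $\gamma$. A centering constant is an average of field values, so its root mean square is at most that of the field.

Now (7) follows from Leibniz's rule and the identity

$$Sz-g=(1-\zeta_v)Sz+\zeta_vS(z-z_b).$$

The last two bounds follow from (3), with $g=z_b$ for the second. ∎

**Lemma 3.** *Let $Q\subset\mathcal W$ be an axis-parallel square of side $2t$, with right half $Q^+$, and let $\delta/t$ be sufficiently small. There is a smooth function $u$, supported in the interiors of the two halves of $Q$, such that $|\nabla^ju|\le C_jt^{-j}$ for all $j\ge0$,*

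$$\langle u,1_{Q^+}\rangle\ge ct^2,\qquad\text{and}\qquad |\langle u,g\rangle|\le Ct^{m+1}\|\nabla^mg\|_{L^2(Q)}\quad\text{for }g\in H^m(Q).$$

*Proof.* Rescale $Q$ to $[-1,1]^2$. Fix nonzero smooth functions $\phi_+,\phi_-\ge0$ supported inside the right and left halves. Let $\Pi$ be the space of polynomials of degree below $m$.

By Assumption 2, the quadratic form $t^{-2}\langle\phi_-P,P\rangle$ on $\Pi$ dominates a constant multiple of a lower Riemann sum for $\int\phi_-P^2$, of mesh $\delta/t$. It is therefore uniformly positive definite. Hence some $P\in\Pi$ with bounded coefficients makes $u=\phi_+-\phi_-P$ orthogonal to $\Pi$ in $\langle\cdot,\cdot\rangle$.

The derivative bounds follow, and $\langle u,1_{Q^+}\rangle=\langle\phi_+,1\rangle\ge ct^2$. For the last claim, combine orthogonality and $\langle|u|,1\rangle\le Ct^2$ with the Sobolev–Poincaré inequality

$$\inf_{P\in\Pi}\sup_Q|g-P|\le Ct^{m-1}\|\nabla^mg\|_{L^2(Q)}.\qquad∎$$

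### A.2 Proof of Theorem 1

We have $U_0=\beta\mathcal E(x)+\langle A(\psi+\epsilon),x\rangle$. Applying Lemma 1 conditionally on $x$, and then Lemma 2, gives

$$\mathbb E\,\mathcal E(x)\le C\lambda^2a^2,\qquad \mathbb E\langle A(\psi+\epsilon),x\rangle^2\le C\sigma^2\lambda^2a^2.\tag{8}$$

Thus $\mathbb E|U_0|\le C\Lambda\rho$.

To bound $\operatorname{Var}(U_k)$ from below, we construct variables that are correlated with $U_k$ through the jump. Write $v=v_k$. The symmetries of the square preserve the assumptions, so we may take $v^{(1)}\ge v^{(2)}\ge0$.

*Functions that create a jump.* Fix a small constant $\ell\le1/32$. Choose $L\asymp\lambda$ points $o_j$, spaced $4\ell$ apart, on $\{0\}\times[\lambda/8,3\lambda/8]$. Let the $f_j$ be translates of one smooth function with values in $[0,1]$, equal to one on $o_j+[-\ell,\ell]^2$ and supported in $o_j+(-2\ell,2\ell)^2$. Put $h_j=S_vf_j$.

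For the variance correction, the centering constant of $f_j$ is at most $C\ell^2\lambda^{-2}$. We choose $\ell$ so that this is at most $1/2$. For both corrections, consider $h_j$ on

$$\mathcal W\cap\big(v+o_j+[-\ell,\ell]^2\big).\tag{9}$$

There it vanishes to the left of the line $s^{(1)}=v^{(1)}$ and equals a constant of at least $1/2$ to the right.

The uncentered part of $h_j$ has support of bounded diameter. Multiplying it by $\zeta_v$ and using (3) bounds its value of $\mathcal E$ by $Cb$. The centering term contributes at most $C\lambda^{-4}\lambda b$. Hence $\mathcal E(h_j)\le Cb$, and (1) gives

$$J(g_{h_j})\le Cb^{1-2m}.$$

*The spline cannot fit the jump.* Let $t=\varepsilon b$ with $0<\varepsilon<1$. Since $t\le v^{(1)}$, the set (9) contains $\lfloor\ell/t\rfloor$ nonoverlapping squares of side $2t$ centered on the line. Let $u_j$ be the sum of the functions that Lemma 3 assigns to these squares. Then $\langle u_j,h_j\rangle\ge ct$. By Lemma 3 and the Cauchy–Schwarz inequality,

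$$|\langle u_j,g_{h_j}\rangle|\le Ct^{m+1/2}J(g_{h_j})^{1/2}\le Ct\,\varepsilon^{m-1/2}.$$

These constants do not depend on $\varepsilon$. Fixing $\varepsilon$ sufficiently small, we obtain

$$\langle Au_j,h_j\rangle=\langle u_j,h_j-g_{h_j}\rangle\ge cb.\tag{10}$$

*The variance bound.* The $f_j$ have disjoint supports, as do the $u_j$. For every unit vector $(d_j)$ and every fixed $r\ge0$, it follows that

$$\Big\|\sum d_jf_j\Big\|_{(r)}^2\le C,\qquad \Big\|\sum d_ju_j\Big\|_{(r)}^2\le Cb^{1-2r},\qquad \Big\|\sum d_ju_j\Big\|^2\le Cb.\tag{11}$$

The Sobolev bounds are direct for integer $r$ and follow by interpolation otherwise.

For $z\in\{x,\psi,\epsilon\}$, put $V_z=\sum_jI_x(f_j)I_z(u_j)$. If centered jointly Gaussian vectors $Y,Y'\in\mathbb R^L$ have covariance matrices bounded by $BI$ and $B'I$, Isserlis's formula gives $\operatorname{Var}(Y^\top Y')\le2LBB'$. By (4) and (11),

$$\operatorname{Var}V_\epsilon\le C\lambda Nb,\qquad \operatorname{Var}V_\psi\le C\lambda b^{-1-2\mu},\qquad \operatorname{Var}V_x\le C\lambda b^{-1-2\nu}.$$

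Independence and (10) give

$$\operatorname{Cov}(U_k,V_\epsilon)=\operatorname{Cov}(U_k,V_\psi)=\sum_j\langle Au_j,h_j\rangle\ge c\lambda b .$$

Isserlis's formula also gives

$$\operatorname{Cov}(U_k,V_x)=\beta\sum_j\{\langle Au_j,h_j\rangle+\langle Af_j,S_vu_j\rangle\}.$$

By (1), $\|Af_j\|\le b^mJ(f_j)^{1/2}\le Cb^2$. Also $\|S_vu_j\|\le C$, because $u_j$ is bounded and has support of bounded diameter. Hence $|\operatorname{Cov}(U_k,V_x)|\ge c|\beta|\lambda b$ for small $b$. Applying the Cauchy–Schwarz inequality to each $V_z$ yields

$$\operatorname{Var}(U_k)\ge c\lambda b\max\{N^{-1},\,b^{2\mu+2},\,\beta^2b^{2\nu+2}\}\ge c\rho^2 .$$

*Conclusion.* Since $U_k$ is a quadratic polynomial in Gaussian variables, (5) gives

$$\mathbb P(|U_k|\le\eta\rho)\le C\eta^{1/2}.\tag{12}$$

By Markov's inequality and $w_k\asymp w_0$,

$$\mathbb P(|T_k|\le|T_0|)\le C\eta^{1/2}+C\Lambda/\eta .$$

Taking $\eta=\Lambda^{2/3}$ proves the third bound. The bound on $\mathbb E(1-p)$ follows from $1-p=(K+1)^{-1}\sum_{k\ge1}1(|T_k|<|T_0|)$. ∎

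### A.3 Proof of Theorem 2

Under the alternative, the residuals depend on the covariate. The following lemma handles this dependence by averaging over the shift.

**Lemma 4.** *Let $z$ be as in Lemma 2. Let $\tilde e$ be a centered vector, jointly Gaussian with $z$, such that $\operatorname{Var}\langle\tilde e,h\rangle\le B^2\mathcal E(h)$ for all nonrandom $h$. If $v$ is an independent shift as in Assumption 4, then*

$$\mathbb E|\langle\tilde e,S_vz\rangle|\le CB(\gamma\sqrt{\lambda b}+\lambda a).$$

*Proof.* Let $F=\chi z$, where $\chi$ is bounded and compactly supported. The Fourier transform of $v\mapsto\langle\tilde e,F(\cdot-v)\rangle$ is the product of

$$Y(\omega)=N^{-1}\sum_j\tilde e_j\exp(-\mathrm i\omega\cdot s_j)\qquad\text{and}\qquad Y'(\omega)=\hat F(-\omega).$$

Both factors are centered complex Gaussian variables. The Cauchy–Schwarz inequality and the Gaussian fourth moment give $\mathbb E|YY'|^2\le3\,\mathbb E|Y|^2\,\mathbb E|Y'|^2$.

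Let $F'$ be a copy of $F$ independent of $\tilde e$. Applying Plancherel's identity twice gives

$$\int\mathbb E\langle\tilde e,F(\cdot-v)\rangle^2dv\le3\int\mathbb E\langle\tilde e,F'(\cdot-v)\rangle^2dv\le3B^2\int\mathbb E\,\mathcal E\{F(\cdot-v)\}\,dv.\tag{13}$$

Take $\chi=1_{\mathcal W}$. The last integrand vanishes unless $|v|_\infty\le\lambda$, so Lemma 2 bounds the right side by $CB^2\lambda^2(\gamma^2\lambda b+\lambda^2a^2)$. The density bound now proves the claim with $S^0_{v+\lambda j}$ in place of $S_v$, for every $j\in\mathbb Z^2$.

For the torus correction and almost every $v$, the vector $S_vz$ is the sum of $S^0_{v+\lambda j}z$ over $j\in\{-1,0,1\}^2$. For the variance correction, $S_vz=S_v^0z-\bar z_v1_{\mathcal W_v}$, and

$$\mathbb E|\bar z_v\langle\tilde e,1_{\mathcal W_v}\rangle|\le C\gamma B\sqrt{\lambda b}.$$

This proves both cases. ∎

*Reduction to a conditionally Gaussian vector.* Since $\Lambda\to0$, we have $\lambda a=o(\sqrt{\lambda b})$. Choose $M\to\infty$ so slowly that $|\beta|M^mb^m=o(\sigma)$. Split $x=x'+x''$ into its independent parts at frequencies below and above $M$. Put

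$$\tilde e=A(\beta x''+\psi+\epsilon),\qquad G_k=\langle\tilde e,S_{v_k}x'\rangle .$$

Then

$$U_k=G_k+\langle e,S_{v_k}x''\rangle+\beta\langle Ax',S_{v_k}x'\rangle .$$

The variance of $x''$ tends to zero, and the spectral density of $x'$ is at most $CM^{2m}(1+|\omega|^2)^{-m}$. Lemmas 1 and 4 and (6) therefore give $\mathbb E|U_k-G_k|=o(\rho)$.

The vector $\tilde e$ is independent of $x'$ and also satisfies (6). Given $x'$ and the shifts, $(G_1,\dots,G_K)$ is centered Gaussian with covariances $\Gamma(v_k,v_l)$, where

$$\Gamma(v,v')=\operatorname{Cov}\{\langle\tilde e,S_vx'\rangle,\langle\tilde e,S_{v'}x'\rangle\mid x'\}.$$

Lemma 2 gives $\mathbb E\,\Gamma(v_1,v_1)\le C\rho^2$.

*Decorrelation.* Put $g^v=\zeta_vS_vx'_b$ and

$$\Gamma^*(v,v')=\langle S_vx'-g^v,S_{v'}x'-g^{v'}\rangle+b^{2m}\int_{\mathcal W}\nabla^mg^v\cdot\nabla^mg^{v'} .$$

Applying (3) and (6) to linear combinations shows that $C\sigma^2\Gamma^*-\Gamma$ is a positive semidefinite kernel. So is $C\sigma^2\Gamma^*+\Gamma$. By Schur's theorem their pointwise product is positive semidefinite, so its double integral against the law of the shift is nonnegative. Hence

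$$\mathbb E\,\Gamma(v_1,v_2)^2\le C\sigma^4\,\mathbb E\,\Gamma^*(v_1,v_2)^2.\tag{14}$$

For fixed $v,v'$, inequality (7), Minkowski's inequality and the Gaussian fourth moment give

$$\{\mathbb E\,\Gamma^*(v,v')^2\}^{1/2}\le C\big(|\Sigma_v\cap\Sigma_{v'}|+\|1_{\Sigma_v\cap\Sigma_{v'}}\|^2+a\lambda b+\lambda^2a^2\big).$$

The right side is always $O(\lambda b)$. Except with probability $O(b)$, both coordinates of $v_1-v_2$ are farther than $4b$ from $\lambda\mathbb Z$. In that case $\Sigma_{v_1}\cap\Sigma_{v_2}$ lies in a bounded number of squares of side $4b$, and the right side is $o(\lambda b)$. Therefore

$$\mathbb E\,\Gamma^*(v_1,v_2)^2=o(\lambda^2b^2),\qquad \mathbb E\,\Gamma(v_1,v_2)^2=o(\rho^4).\tag{15}$$

*Part (a).* Since $\mathbb P(|v_k|_\infty<b)\to0$, inequality (12) gives

$$\limsup_n\mathbb P(|G_k|\le\eta\rho)\le C\eta^{1/2}.\tag{16}$$

Conditional normality gives $\mathbb P\{\Gamma(v_k,v_k)\le\eta^2\rho^2\}\le2\,\mathbb P(|G_k|\le\eta\rho)$. Together with (15), this shows that all conditional correlations between distinct $G_k$ tend to zero in probability. The signs of the $G_k$ therefore converge in law to independent fair signs. Since $U_0=o_P(\rho)$, (16) shows that $1(T_k<T_0)=1(G_k<0)$ with probability tending to one. This proves the binomial limit.

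Now include linear nuisance covariates. Choose a basis $z_1,\dots,z_d$ of their span modulo $\ker A$ with $\langle Az_i,z_j\rangle=1(i=j)$. The residual map of the joint fit is

$$h\mapsto Ah-\sum_j\langle Ah,z_j\rangle Az_j .$$

It annihilates the nuisance terms, so we may set their coefficients to zero. By (6) and (8), $\langle e,z_j\rangle=O_P(\sigma)$ and $\langle Az_j,x\rangle=O_P(\lambda a)$.

Because $\langle Az_j,h\rangle^2\le\mathcal E(h)$, the argument for (14) and (15) applies to the kernel $\langle Az_j,S_vx\rangle\langle Az_j,S_{v'}x\rangle$, with $x$ in place of $x'$ and $1$ in place of $\sigma$. It gives $\langle Az_j,S_{v_k}x\rangle=o_P(\sqrt{\lambda b})$. Each of $U_0,\dots,U_K$ thus changes by $o_P(\rho)$, and the limit is unchanged.

*Part (b).* Let $\bar C$ be the mean of the $\widehat C_k$. We have $\lambda^2\widehat C_k=nU_k/(n_k-1)$, and the factor $n/(n_k-1)$ is a bounded function of $v_k$. The moment bounds above give

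$$\limsup_n\mathbb E|\lambda^2\bar C|/\rho\le CK^{-1/2}.$$

Centering changes $(T_k-T_0)/w_k$ by at most $C\lambda^2|\bar C|$. By (16) and Markov's inequality, the centered difference and $G_k$ have different signs with limiting probability at most $C\eta^{1/2}+CK^{-1/2}/\eta$. Take $\eta=K^{-1/3}$, average over $k$, and use the binomial limit for the signs. ∎

### A.4 Proof of Theorem 3

We first bound the signal from below. Place $\asymp\lambda^2/b^2$ nonoverlapping squares of side $2b$ in $\mathcal W$, and let $u_j$ now denote the function that Lemma 3 assigns to the $j$th square. Writing $x=Ax+g_x$ and using Lemma 3 and (1) gives

$$\sum_j\langle u_j,x\rangle^2\le Cb^2\|Ax\|^2+Cb^{2m+2}J(g_x)\le Cb^2\mathcal E(x).$$

Lemma 3 also gives $\|u_j\|^2\ge cb^2$ and $\|u_j\|_{(\nu+1)}^2\le Cb^{-2\nu}$. The covariance of $\langle u_j,x\rangle$ with $I_x(u_j)$ is $\|u_j\|^2$, so (4) implies $\mathbb E\langle u_j,x\rangle^2\ge cb^{4+2\nu}$. Hence $\mathbb E\,\mathcal E(x)\ge c\lambda^2b^{2\nu}$, and (5) yields

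$$\lambda^2b^{2\nu}/\mathcal E(x)=O_P(1).\tag{17}$$

Here $a=b^\nu$ because $\nu<m$, and (6) holds because $\beta$ is bounded. By (8) and Lemma 4,

$$U_0=\beta\mathcal E(x)+O_P(\sigma\lambda b^\nu),\qquad U_k=O_P\{\sigma\lambda b^\nu(1+\kappa)\}.$$

Since $N^{-1/2}=b_*^{\mu+1}$, we have

$$\frac{\sigma\lambda b^\nu}{|\beta|\lambda^2b^{2\nu}}\asymp\frac{\beta_*}{|\beta|}+\frac{b_*}\lambda .\tag{18}$$

The theorem follows from (17) and (18). ∎

### A.5 Proof of Theorem 4

Let $\chi=\chi_0(\cdot/\lambda)$, where $\chi_0$ is smooth, compactly supported and equal to one on $[0,1]^2$. The squared $H^r$ norm of $s\mapsto\chi(s)\exp(\mathrm i\omega\cdot s)$ is at most $C\lambda^2(1+|\omega|^2)^r$. Integrating against the spectral density of $x_b$ gives

$$\mathbb E\|\chi x_b\|_{(r)}^2\le C\lambda^2b^{2\nu-2r},\qquad r>\nu.\tag{19}$$

*Part (a).* Condition on $x$. Let $\mathbf x$ be its vector of values at the sites, and let $\Omega$ be the covariance matrix of $\psi+\epsilon$. The conditional Kullback–Leibler divergence is $\beta^2\mathbf x^\top\Omega^{-1}\mathbf x/2$.

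The variable $I_\psi(\chi x_b)+I_\epsilon(x-x_b)$ has covariance vector $\mathbf x$ with $\psi+\epsilon$. Its variance is therefore at least $\mathbf x^\top\Omega^{-1}\mathbf x$. By (4) and (19), the unconditional divergence is at most

$$C\beta^2\big(\lambda^2b^{2\nu-2\mu-2}+N\lambda^2b^{2\nu}\big)\le C(\beta/\beta_*)^2 .$$

Pinsker's inequality proves (a).

*Part (b).* In this part, $e$, $\mathcal E$ and the inner product refer to the sites in the core. Each $T_k$ is the same positive multiple of $U_k=\langle e,x(\cdot-v_k)\rangle$.

Under the null, stationarity implies that $\tilde x=x(\cdot+\xi_0)$ is independent of $(e,\xi_0,\dots,\xi_K)$. The variables $U_k=\langle e,\tilde x(\cdot-\xi_k)\rangle$, $k=0,\dots,K$, are thus exchangeable. This proves the level bound.

For the power, note that $U_k=\langle e,(\chi x)(\cdot-v_k)\rangle$. Using $g=(\chi x_b)(\cdot-v)$ in (1), together with (19) for $r=m$, gives

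$$\mathbb E\,\mathcal E\{(\chi x)(\cdot-v)\}\le C\lambda^2b^{2\nu}.$$

The left side vanishes unless $|v|\le C\lambda$. For $k\ge1$, the density of $v_k$ is at most $16\lambda^{-2}$. Hence (6) and (13) give $U_k=O_P(\sigma\lambda b^\nu)$. Statements (8) and (17) hold on the core by the same proofs. Now (18) shows that $U_k/U_0\to0$ in probability. ∎

### A.6 Proofs of the Corollaries and Proposition 1

*Corollary 1.* The detection statements follow from Theorem 3, since $b_*/\lambda\to0$ and $\kappa b_*/\lambda=\lambda^{-3/2}b_*^{3/2-\nu}$. If $\kappa\to\infty$ and $\beta=o(\kappa\beta_*)$, then $\Lambda\to0$ by (2). We then apply Theorem 1 conditionally on the shifts, using $\mathbb P(\min_k|v_k|_\infty<b)\to0$. The last assertion follows from $\kappa^2=\lambda^{-1}N^{(2\nu-1)/(2\mu+2)}$. ∎

*Corollary 2.* Theorem 1 and a union bound over the grid give

$$\mathbb E(1-p)\le C\sum_b\Lambda(b)^{1/3}+\mathbb P\big(\min_k|v_k|_\infty<\bar b_n\big).$$

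The last term tends to zero. For $\lambda=1$,

$$\Lambda(b)=ab^{-1/2}+|\beta|a^2b^{-1/2}/\sigma .$$

In all three cases $\nu>1/2$, so the first term is at most $Cb^c$ for some $c>0$.

In case (b), the second term is at most $Ca^2b^{-\mu-3/2}\le Cb^c$. In case (c), it is at most $a^2b^{-\nu-3/2}\le Cb^c$. Terms of this form contribute $O(\bar b_n^{c/3})$ to the sum.

In case (a), we have $a=b^\nu$, and the second term is at most

$$\frac{|\beta|}{\kappa\beta_*}\min\left\{(b/b_*)^{2\nu-1/2},\ (b_*/b)^{\mu+3/2-2\nu}\right\}.$$

Both exponents are positive, so the cube roots of this minimum have a bounded sum over the grid. Since $\beta=o(\kappa\beta_*)$, the whole sum tends to zero. ∎

*Proposition 1.* Use the same $x,\psi,\epsilon$ under $\beta$ and under $0$. Since $0\preceq A\preceq I$, the two versions of each $U_k$ differ by $O_P(|\beta|)$. It suffices to show that, under the null, the variables $(T_k\pm T_0)/w_0$ are bounded away from zero in probability.

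Condition on shifts with $|v_k|_\infty\ge t_0>0$. Repeat the construction of Section A.2 with a small constant $t\le t_0$. By (1), $J(g_h)\le b^{-2m}\|h\|^2\le C\|h\|^2$. Lemma 3 therefore gives

$$\langle Au_j,h_j\rangle\ge ct-Ct^{m+1/2},\qquad |\langle Au_j,f_j\rangle|\le Ct^{m+1/2}.$$

For sufficiently small fixed $t$, the covariance of $(T_k\pm T_0)/w_0$ with $V_\psi$ is thus bounded away from zero, while $\operatorname{Var}V_\psi$ is bounded. So the variance of $(T_k\pm T_0)/w_0$ is bounded away from zero, and (5) applies. Letting $t_0\to0$ completes the proof. ∎
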